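# Linear estimation of a Poisson vector over an ℓ₁-ellipsoid is minimax to within one unit of risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** The aim of this paper is to determine how much can be lost by using linear estimators for a vector of independent Poisson means that lies in a compact ℓ₁-ellipsoid. Under information-normalized quadratic loss, we prove that the linear minimax risk exceeds the minimax risk by less than 1, for every dimension, radius and choice of positive weights. The constant 1 is best possible. This replaces MacGibbon's [12] asymptotic analogue of Pinsker's theorem by a sharp nonasymptotic inequality. For the same loss, we find the minimax risk up to $o(1)$ on simplices whose radius grows in proportion to the dimension. We also characterize the sequences of ℓ₁-ellipsoids along which the ratio of the two risks tends to 1.

*Keywords and phrases:* Constrained Poisson means, Pinsker's theorem, linear minimax risk, information inequality, boundary prior.

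*AMS subject classifications:* Primary 62C20; secondary 62F10, 62F12.

## 1. Introduction

The starting point of this work is the theorem of Pinsker [13] that linear estimators of a Gaussian mean lying in an ellipsoid are asymptotically minimax. Linear minimax risks can be computed explicitly, whereas minimax risks seldom can. It is therefore useful to know how far apart they may be in a given problem. Donoho et al. [5] used hardest rectangular subproblems to bound their ratio by 1.25 for a class of Gaussian problems that includes ellipsoids. Belitser and Levit [2] studied the remainder in Pinsker's theorem through the van Trees inequality. More recently, Allard [1] gave a nonasymptotic remainder for arbitrary compact ellipsoids. For Sobolev ellipsoids, and in units of the noise variance, it is of the order of the square root of the risk times a logarithmic factor.

The Poisson theory concerns the information-normalized loss $\sum_i(\delta_i-\tau_i)^2/\tau_i$ of Clevenson and Zidek [4]. Here the place of ellipsoids is taken by the sets $\{\tau\ge0:\sum_{i\le n}a_i^2\tau_i\le m\}$. Write $\rho$ for the minimax risk and $\rho_L$ for the linear minimax risk. Johnstone and MacGibbon [9] obtained $\rho_L/\rho\le1.251$ for a class of domains containing these sets. They also proved that $\rho\ge n^2/(n+\lambda)$, where $\lambda$ is the principal Dirichlet eigenvalue of the polydisc transform of the domain. The latter bound is accurate to second order when $n$ is fixed and $m\to\infty$ (see [9, 10]). On a simplex with $m$ proportional to $n$, however, it falls short of $\rho_L$ by an amount of order $n^{1/3}$.

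The closest earlier result is Theorem 2.1 of MacGibbon [12]. It states that $\rho_L/\rho\to1$ when $n\to\infty$ with $m$ asymptotically proportional to $n$, and it gives no rate. The argument there passes to a Gaussian problem of twice the dimension by means of the fixed-dimension expansions in [10].

We work directly in the Poisson model and prove that every such ellipsoid satisfies
$$
\rho_L-1<\rho\le\rho_L .
$$
No smaller constant can replace 1. The unbiased estimator of a single Poisson mean has risk exactly 1, so the gain from nonlinear estimation, summed over all coordinates, is less than the risk of that estimator in one coordinate.

The proof integrates the information inequality against a prior. This method has its roots in Hodges and Lehmann [7] and was developed in [3, 6]; see [11] for priors on manifolds. The particular ingredients here are a prior obtained by projecting independent exponential variables radially onto the outer face of the ellipsoid, and vector fields tangent to that face for which the error terms can be evaluated almost exactly.

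Section 2 proves the inequality, allowing weights in the loss. Section 3 constructs nonlinear estimators that show its sharpness, and determines when the ratio of the risks tends to 1.

## 2. A sharp form of the Poisson analogue of Pinsker's theorem

Let $X_1,\dots,X_n$ be independent Poisson variables with means $\tau_1,\dots,\tau_n$. Given $m>0$ and $a_1,\dots,a_n>0$, the parameter space is
$$
\mathcal T=\Big\{\tau\in[0,\infty)^n:\ \sum_{i=1}^n a_i^2\tau_i\le m\Big\}. \tag{2.1}
$$
For positive constants $\kappa_i$, define
$$
R(\delta,\tau)=E_\tau\sum_{i=1}^n\kappa_i\frac{(\delta_i(X)-\tau_i)^2}{\tau_i},
\qquad
\rho=\inf_\delta\sup_{\tau\in\mathcal T}R(\delta,\tau). \tag{2.2}
$$
Information-normalized loss is the case $\kappa_i\equiv1$. Other weights arise, for example, when rates are estimated from counts with unequal exposures. The linear minimax risk $\rho_L$ is defined by restricting the infimum to linear estimators.

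When $\tau_i=0$, the $i$th term of the loss is taken to be $0$ if $\delta_i=0$ and $\infty$ otherwise. An estimator with finite maximum risk therefore satisfies
$$
\delta_i(x)=0\quad\text{whenever }x_i=0. \tag{2.3}
$$
In particular, the only linear or affine estimators that need to be considered are those of the form $(b_iX_i)$.

We first recall the solution of the linear problem (cf. [9, 12, 13]). For $\mu>0$ put
$$
w_i=\min\{1,\mu a_i/\sqrt{\kappa_i}\},\qquad c_i=1-w_i,\qquad t_i=c_i/w_i, \tag{2.4}
$$
and fix the unique $\mu$ for which $\sum_i a_i^2t_i=m$. Relabel the coordinates so that $c_i>0$ exactly when $i\le d$. Set
$$
\sigma_i=\kappa_ic_iw_i=\kappa_iw_i^2t_i,\qquad s_k=\sum_{i\le d}\sigma_i^k .
$$
We have $\kappa_iw_i^2\le\mu^2a_i^2$, with equality for $i\le d$. Hence $s_1=\mu^2m$, and
$$
\sum_{i\le n}\kappa_iw_i^2\tau_i\le s_1\qquad(\tau\in\mathcal T). \tag{2.5}
$$
Conversely, a nonnegative vector supported on the first $d$ coordinates belongs to $\mathcal T$ if it satisfies this inequality.

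By (2.5), the risk of $(c_iX_i)$ is at most $\sum_i\kappa_i(c_i^2+w_i^2\tau_i)\le\sum_i\kappa_ic_i$. On the other hand, $\min_b\{b^2+(1-b)^2x\}=x/(1+x)$, so no linear estimator has risk below $\sum_i\kappa_ic_i$ at $\tau=t$. These two facts give
$$
\rho_L=\sum_i\kappa_ic_i=\max_{\tau\in\mathcal T}\sum_i\kappa_i\frac{\tau_i}{1+\tau_i}. \tag{2.6}
$$

The main result can now be stated.

**Theorem 2.1.** *For every ellipsoid (2.1) and all positive loss weights $\kappa_i$,*
$$
0\le\rho_L-\rho\le\max_i\ \kappa_i\,\frac{c_i(3-c_i)}2<\max_i\kappa_i . \tag{2.7}
$$
*In particular, under information-normalized loss,*
$$
\max_{\tau\in\mathcal T}\sum_i\frac{\tau_i}{1+\tau_i}-1\;<\;\rho\;\le\;\max_{\tau\in\mathcal T}\sum_i\frac{\tau_i}{1+\tau_i}. \tag{2.8}
$$
*For this loss, the supremum of $\rho_L-\rho$ over all $n$, $a$ and $m$ equals 1.*

*Proof.* The sharpness assertion is proved in Corollary 3.2. The last inequality in (2.7) holds because $1-c(3-c)/2=(1-c)(2-c)/2>0$ for $0\le c<1$. It remains to prove the middle inequality.

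If $d=1$, the asserted bound is at least $\kappa_1c_1=\rho_L$, and there is nothing to prove. Suppose that $d\ge2$. We set $\tau_i=0$ for $i>d$, so the corresponding counts vanish and can be discarded. All sums in this proof run from 1 to $d$.

*Step 1: The information inequality.* Let $\delta$ have finite maximum risk. Projecting $\delta_i$ onto $[0,m/a_i^2]$ does not increase the loss, so we may assume that $\delta$ is bounded. Then
$$
g_i(\tau)=E_\tau\delta_i(X)-c_i\tau_i
$$
is the restriction of an entire function. By (2.3), it vanishes when $\tau_i=0$.

Write $D_j=\partial/\partial\tau_j$. When all $\tau_j$ are positive, Bessel's inequality for the orthonormal variables $(X_j-\tau_j)/\sqrt{\tau_j}$ gives $\operatorname{Var}_\tau\delta_i\ge\sum_j\tau_j(D_jE_\tau\delta_i)^2$. The bias of $\delta_i$ is $g_i-w_i\tau_i$. Adding its square and expanding, we obtain
$$
E_\tau\frac{(\delta_i-\tau_i)^2}{\tau_i}\ge c_i^2+w_i^2\tau_i+2(c_iD_ig_i-w_ig_i)
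+\frac1{\tau_i}\Big\{g_i^2+\sum_j\tau_j(D_jg_i)^2\Big\}. \tag{2.9}
$$

*Step 2: The prior.* Let $\xi_1,\dots,\xi_d$ be independent standard exponential variables. Write $\mathbb E$ for expectation over them and $\partial_j=\partial/\partial\xi_j$. Define
$$
M_k=\sum_j\sigma_j^k\xi_j,\qquad U=\frac{M_1}{s_1},\qquad p_j=\frac{\sigma_j^3\xi_j}{M_3},\qquad \tau_j=\frac{t_j\xi_j}{U}.
$$
The $p_j$ are nonnegative and sum to 1. Moreover,
$$
\kappa_jw_j^2\tau_j=\frac{\sigma_j\xi_j}{U},\qquad\text{so that}\qquad\sum_j\kappa_jw_j^2\tau_j=s_1. \tag{2.10}
$$
Thus $\tau\in\mathcal T$, and $\sum_j\kappa_j(c_j^2+w_j^2\tau_j)=\rho_L$ identically.

We need three integration formulas. Let $\mathcal H_r$ be the set of finite sums of functions that are smooth on $[0,\infty)^d\setminus\{0\}$ and positively homogeneous of degree at least $r$. Functions in $\mathcal H_0$ are bounded by polynomials, and $\partial_j$ maps $\mathcal H_1$ into $\mathcal H_0$. Integration by parts in $\xi_j$, with the other coordinates fixed and positive, therefore gives
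$$
\mathbb E\,\partial_jF=\mathbb EF\qquad\text{if $F\in\mathcal H_1$ vanishes when }\xi_j=0. \tag{2.11}
$$
Taking $F=\xi_jG$ yields
$$
\mathbb E[\xi_j\partial_jG]=\mathbb E[(\xi_j-1)G]\qquad(G\in\mathcal H_0). \tag{2.12}
$$
Now introduce
$$
Z=\sum_j\sigma_j^2\xi_j\partial_j,\qquad N=M_2-s_2+\frac{M_5}{M_3},\qquad \eta=\frac N{M_3}.
$$
Note that $ZM_k=M_{k+2}$. By (2.12), $\mathbb E[ZG]=\mathbb E[(M_2-s_2)G]$. The choice $G=F/M_3$ gives the third formula,
$$
\mathbb E\Big[\frac{ZF}{M_3}\Big]=\mathbb E[\eta F]\qquad(F\in\mathcal H_1). \tag{2.13}
$$

*Step 3: Integration along the face.* Consider the vector fields
$$
V_i=\partial_i-\frac{\sigma_i}{M_3}Z .
$$
Since $V_iM_1=0$, we have $V_iU=0$ and
$$
V_i\tau_j=\frac{t_i}{U}\mathbf 1\{i=j\}-\frac{\sigma_i\sigma_j^2\tau_j}{M_3}.
$$
The function $F_i(\xi)=Ug_i(\tau(\xi))$ belongs to $\mathcal H_1$ and vanishes when $\xi_i=0$. By the chain rule,
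$$
V_iF_i=t_iD_ig_i-\frac{\sigma_iU}{M_3}\sum_j\sigma_j^2\tau_jD_jg_i .
$$
By (2.11) and (2.13), $\mathbb E[V_iF_i]=\mathbb E[(1-\sigma_i\eta)Ug_i]$. Multiply these identities by $w_i$ and use $w_it_i=c_i$ to get
$$
\mathbb E[c_iD_ig_i-w_ig_i]
=w_i\,\mathbb E\Big[(U-1-\sigma_iU\eta)g_i+\frac{\sigma_iU}{M_3}\sum_j\sigma_j^2\tau_jD_jg_i\Big]. \tag{2.14}
$$

Take expectations in (2.9) and substitute (2.14). Then apply the inequality $x^2/\tau_i+2xy\ge-\tau_iy^2$, once with $x=g_i$ and once with each $x=\sqrt{\tau_j}\,D_jg_i$. Summing with weights $\kappa_i$ gives
$$
\mathbb ER(\delta,\tau)\ge\rho_L-\mathbb E\sum_i\kappa_iw_i^2\tau_i\Big\{(U-1-\sigma_iU\eta)^2+\frac{\sigma_i^2U^2}{M_3^2}\sum_j\sigma_j^4\tau_j\Big\}.
$$
By (2.10), the second term in braces contributes
$$
\frac1{M_3}\sum_j\sigma_j^4t_j\xi_j=\sum_jp_j\sigma_jt_j=\sum_jp_j\kappa_jc_j^2 .
$$
Expanding the first term in the same way, we arrive at
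$$
\mathbb ER(\delta,\tau)\ge\rho_L-\mathbb E\sum_jp_j\kappa_jc_j^2-K, \tag{2.15}
$$
where
$$
K=s_1\mathbb E(U-1)^2-2\,\mathbb E[\eta(U-1)M_2]+\mathbb E[\eta UN].
$$

*Step 4: The bound on $K$.* Put $\bar\sigma=M_4/M_3=\sum_jp_j\sigma_j$. We show that
$$
K\le\tfrac32\,\mathbb E\bar\sigma . \tag{2.16}
$$
Apply (2.12) to $G=\bar\sigma$, multiply by $\sigma_j/s_1$ and sum over $j$. This gives
$$
\Delta:=\mathbb E[(U-1)\bar\sigma]=\frac1{s_1}\mathbb E\Big[\sum_jp_j\sigma_j^2-\bar\sigma^2\Big]\ge0 .
$$
The first term of $K$ equals $s_2/s_1$. For the second, (2.13) and $ZU=M_3/s_1$ give
$$
\mathbb E[\eta(U-1)M_2]=\mathbb E\Big[\frac{M_2}{s_1}+(U-1)\bar\sigma\Big]=\frac{s_2}{s_1}+\Delta . \tag{2.17}
$$
For the third, note that $ZN=M_4+W$, where
$$
W=\frac{M_7}{M_3}-\Big(\frac{M_5}{M_3}\Big)^2
=\sum_jp_j\sigma_j^4-\Big(\sum_jp_j\sigma_j^2\Big)^2
\le\sum_j\sigma_j^4p_j(1-p_j).
$$
Formula (2.13), applied to $UN\in\mathcal H_1$, yields
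$$
\mathbb E[\eta UN]=\frac{\mathbb EN}{s_1}+\mathbb E[U\bar\sigma]+\mathbb E\Big[\frac{UW}{M_3}\Big]. \tag{2.18}
$$
Here $\mathbb EN=\mathbb E\sum_jp_j\sigma_j^2\le s_2$. Since $\partial_jp_j=\sigma_j^3(1-p_j)/M_3$ and $\partial_jU\ge0$,
$$
\frac{UW}{M_3}\le\frac12\sum_j\sigma_jU\,\partial_j(p_j^2)\le\frac12\sum_j\sigma_j\,\partial_j(Up_j^2).
$$
The function $Up_j^2$ belongs to $\mathcal H_1$ and vanishes when $\xi_j=0$. By (2.11) and $p_j^2\le p_j$,
$$
\mathbb E\Big[\frac{UW}{M_3}\Big]\le\frac12\sum_j\sigma_j\mathbb E[Up_j^2]\le\frac12\mathbb E[U\bar\sigma].
$$
As $\mathbb E[U\bar\sigma]=\mathbb E\bar\sigma+\Delta$, equations (2.17) and (2.18) now give
$$
K\le\frac{s_2}{s_1}-2\Big(\frac{s_2}{s_1}+\Delta\Big)+\frac{s_2}{s_1}+\frac32(\mathbb E\bar\sigma+\Delta)
=\frac32\mathbb E\bar\sigma-\frac\Delta2 .
$$
This proves (2.16).

Combining (2.15) and (2.16), we find that
$$
\sup_{\tau\in\mathcal T}R(\delta,\tau)\ge\rho_L-\mathbb E\sum_jp_j\kappa_j\Big(c_j^2+\frac32c_jw_j\Big).
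$$
Since $c_j^2+\frac32c_jw_j=c_j(3-c_j)/2$ and $\sum_jp_j=1$, inequality (2.7) follows. □

The theorem of [12] is a consequence, and the relation assumed there between the dimension and the radius is not needed.

**Corollary 2.2.** *Under information-normalized loss, every ellipsoid (2.1) with $\rho_L>1$ satisfies*
$$
1\le\frac{\rho_L}{\rho}<1+\frac1{\rho_L-1}.
$$
*If $a_1,a_2,\dots$ is a fixed positive sequence and $n,m\to\infty$ at any relative rate, then $\rho_L/\rho\to1$.*

*Proof.* The inequality restates (2.8). For fixed $k$, insert in (2.6) the vector with $\tau_i=m/(ka_i^2)$ for $i\le k$ and zeros elsewhere. This shows that $\liminf\rho_L\ge k$. Hence $\rho_L\to\infty$. □

**Remark 2.3.** The bound of Corollary 2.2 improves on the factor 1.251 of [9] as soon as $\rho_L\ge5$. Inequality (2.7) also holds for $n=\infty$ if $a_i^2/\kappa_i\to\infty$ and linear estimators are taken to be those of the form $(b_iX_i)$. In that case $d$ is finite and the proof is unchanged.

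## 3. Some results on the gain from nonlinear estimation

Throughout this section the loss is information-normalized, so $\kappa_i\equiv1$. We first show that the gap $\rho_L-\rho$ stays away from zero when $d$ is large and a fixed proportion of $c_1,\dots,c_d$ stay away from 0 and 1. Put
$$
A=\sum_{i\le d}w_i^3c_i^4,\qquad Q=\sum_{i\le d}w_i^3c_i .
$$

**Theorem 3.1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that every ellipsoid (2.1) with $A\ge\epsilon d$ satisfies*
$$
\rho_L-\rho\ge\frac AQ-C_\epsilon d^{-1/4}. \tag{3.1}
$$

*Proof.* Constants denoted by $C$ depend only on $\epsilon$. We have $\epsilon d\le A\le Q\le d$. By enlarging $C_\epsilon$, we may assume that $d$ exceeds any given threshold depending on $\epsilon$.

Write $s=s_1$, so that $s\le d/4$. For $\tau\in\mathcal T$ and $\beta\in[0,1]^d$, define
$$
u=s-\sum_{i\le n}w_i^2\tau_i,\qquad h_\beta=\sum_{i\le d}\beta_iw_i^2(\tau_i-t_i).
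$$
By (2.5), $0\le u\le s$ and $|h_\beta|\le s$.

Let $e_i$ be the $i$th unit vector. Given a function $\phi$ of the counts, consider the estimator
$$
\delta_i(x)=x_i\{c_i+\beta_iw_i\phi(x-e_i)\},
$$
with $\delta_i(x)=0$ if $x_i=0$ or $i>d$. We use the Poisson identity $E_\tau[X_if(X-e_i)]=\tau_iE_\tau f(X)$ (see [4, 8]). If $\delta_i(x)=x_if(x-e_i)$ and $\tau_i>0$, it shows that the $i$th component of the risk is $E_\tau[(X_i+1)f^2-2\tau_if+\tau_i]$. When $\tau_i=0$, this expression is an upper bound. Therefore
$$
R(\delta,\tau)\le\rho_L-u-2E_\tau[\phi H]+E_\tau[\phi^2J], \tag{3.2}
$$
where
$$
H=\sum_{i\le d}\beta_iw_i\{\tau_i-c_i(X_i+1)\}=h_\beta-\sum_{i\le d}\beta_i\sigma_i(X_i-\tau_i),
\qquad
J=\sum_{i\le d}\beta_i^2w_i^2(X_i+1).
$$
We have $\operatorname{Var}_\tau H\le s$ and $E_\tau J\le d+s$. For a linear statistic $Y=y+\sum_{j\le n}k_j(X_j-\tau_j)$, the same identity gives
$$
\begin{aligned}
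E_\tau[YH]&=yh_\beta-\sum_{i\le d}\beta_i\sigma_ik_i\tau_i,\\
E_\tau[Y^2J]&=(y^2+\operatorname{Var}_\tau Y)\,E_\tau J+\sum_{i\le d}\beta_i^2w_i^2\tau_i(2yk_i+k_i^2).
\end{aligned} \tag{3.3}
$$

*Step 1: Estimators that gain when $|h_\beta|$ is large.* Take $Y=\sum_{i\le d}\beta_iw_i^2(X_i-t_i)$, which has mean $h_\beta$ and variance at most $s$. By (3.3), $E_\tau[YH]\ge h_\beta^2-s$ and
$$
E_\tau[Y^2J]\le(h_\beta^2+s)(d+s)+s(2|h_\beta|+1)\le2dh_\beta^2+d^2 .
$$
The estimator $\delta^\beta$ defined by $\phi=Y/(2d)$ thus satisfies
$$
R(\delta^\beta,\tau)\le\rho_L+\frac12-\frac{h_\beta^2}{2d}\qquad(\tau\in\mathcal T). \tag{3.4}
$$

*Step 2: An estimator that gains near $t$.* With products taken coordinatewise, let $h$ be the largest of the numbers $|h_\beta|$ for the four vectors
$$
\beta=wc^2,\quad w^2c^3,\quad w^2c^4,\quad 1-w^2 . \tag{3.5}
$$
Now take $Y=\sum_{i\le n}w_i^2X_i-s$, which has mean $-u$. Let $\psi$ be the projection of $Y$ onto $[-b,b]$, where $b=d^{3/4}$. Define $\delta^0$ by $\beta=wc^2$ and $\phi=-\psi/Q$. We claim that, for a constant $C_0$ depending only on $\epsilon$,
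$$
R(\delta^0,\tau)\le\rho_L-\frac AQ+C_0d^{-1/4}\Big(1+\frac{h^2}d\Big)\qquad(\tau\in\mathcal T). \tag{3.6}
$$

For this choice of $\beta$ and $Y$, direct calculation gives
$$
\sum_{i\le d}\beta_i\sigma_iw_i^2\tau_i=A+h_{w^2c^3},\qquad
E_\tau J=A+h_{w^2c^4},\qquad
\operatorname{Var}_\tau Y=Q-u-h_{1-w^2}.
$$
Hence (3.3) and $\psi^2\le Y^2$ imply
$$
E_\tau[YH]\le uh-A+h,\qquad E_\tau[\psi^2J]\le(u^2+Q+h)(A+h)+s. \tag{3.7}
$$

Suppose first that $u\le b/2$. Then
$$
|\psi-Y|\le(|Y+u|-b/2)_+\le(2/b)^3(Y+u)^4 .
$$
Every cumulant of $Y$ of order at least 2 lies in $[0,s]$, so $E_\tau(Y+u)^8\le Cd^4$. It follows that $E_\tau(\psi-Y)^2\le Cd^{-1/2}$. Since $E_\tau H^2\le s^2+s\le d^2$, the Cauchy–Schwarz inequality gives $|E_\tau[(\psi-Y)H]|\le Cd^{3/4}$. Inserting this and (3.7) in (3.2), and using $h\le d$, we obtain
$$
R(\delta^0,\tau)\le\rho_L-\frac AQ-u+\frac{C(u^2+uh+h)}d+Cd^{-1/4}.
$$
For large $d$,
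$$
\frac{Cu^2}d\le\frac u2,\qquad
\frac{Cuh}d\le\frac u2+\frac{C^2bh^2}{2d^2},\qquad
\frac hd\le d^{-3/4}+d^{-5/4}h^2 .
$$
These inequalities prove (3.6) in the first case.

Suppose next that $u>b/2$. We use $|\psi|\le b$, $E_\tau|H|\le h+\sqrt d$ and $E_\tau J\le2d$ in (3.2). This gives
$$
R(\delta^0,\tau)\le\rho_L-\frac b2+\frac{Cbh}d+C\sqrt d
\le\rho_L-\frac b4+\frac{C^2bh^2}{d^2}+C\sqrt d .
$$
For large $d$ we have $b/4-C\sqrt d\ge1\ge A/Q$, so (3.6) holds again.

*Step 3: Averaging.* Let $\lambda=2C_0d^{-1/4}$, which is at most $1/4$ for large $d$. Set
$$
\delta=(1-4\lambda)\delta^0+\lambda\sum_\beta\delta^\beta,
$$
where the sum is over the four vectors in (3.5). By convexity of the loss, (3.4) and (3.6),
$$
R(\delta,\tau)\le\rho_L-(1-4\lambda)\frac AQ+C_0d^{-1/4}\Big(1+\frac{h^2}d\Big)+2\lambda-\frac{\lambda h^2}{2d}.
$$
The terms in $h^2$ cancel, and (3.1) follows. □

For equal weights, the constant in Theorem 3.1 is asymptotically exact. This supplies the sharpness assertion of Theorem 2.1.

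**Corollary 3.2.** *Let $a_i\equiv1$, and let $n\to\infty$ with $m/(m+n)\to q\in(0,1)$. Then*
$$
\rho=\frac{nm}{n+m}-q^3+o(1). \tag{3.8}
$$
*Consequently, the supremum of $\rho_L-\rho$ over the ellipsoids (2.1) is 1.*

*Proof.* Here $d=n$, $c_i=m/(m+n)$ and $\rho_L=nm/(n+m)$. Since $A/d\to(1-q)^3q^4>0$ and $A/Q\to q^3$, Theorem 3.1 gives $\liminf(\rho_L-\rho)\ge q^3$.

For the opposite inequality, use the uniform prior on the face $\sum_i\tau_i=m$. The total count $S=\sum_iX_i$ is Poisson with mean $m$. The posterior law of $\tau/m$ is Dirichlet with parameters $X_i+1$. The minimum posterior loss is therefore
$$
\sum_i\Big\{E(\tau_i\mid X)-\frac1{E(\tau_i^{-1}\mid X)}\Big\}
=m-\sum_i\frac{mX_i}{S+n-1}=\frac{m(n-1)}{S+n-1},
$$
where $1/\infty=0$.

Put $\nu=m+n-1$. For $y>-\nu$,
$$
\frac1{\nu+y}\ge\frac1\nu-\frac y{\nu^2}+\frac{y^2}{\nu^3}-\frac{y^3}{\nu^4}.
$$
Take $y=S-m$, which has mean zero and second and third moments equal to $m$. Since $\rho$ is at least the Bayes risk,
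$$
\rho_L-\rho\le\frac{m^2}{(m+n)\nu}-\frac{m^2(n-1)}{\nu^3}\Big(1-\frac1\nu\Big)\longrightarrow q^2-q^2(1-q)=q^3 .
$$
This proves (3.8). Letting $q\uparrow1$ shows that the supremum of the gap is at least 1. By (2.8), it is at most 1. □

**Remark 3.3.** Theorem 3.1 also gives the exact order of convergence in the theorem of [12] for the weights $a_i=i^\alpha$ with fixed $\alpha>0$. Let $n\to\infty$ with $m/n$ tending to a positive constant. Define $k>1$ by $m=\sum_{i<k}i^\alpha(k^\alpha-i^\alpha)$. Then $k\asymp m^{1/(2\alpha+1)}=o(n)$, so for large $n$ we have $w_i=\min\{1,(i/k)^\alpha\}$. Riemann sums show that $\rho_L\asymp d\sim k$, that $A/d$ has a positive limit, and that
$$
\frac AQ\to\frac{\int_0^1x^{3\alpha}(1-x^\alpha)^4\,dx}{\int_0^1x^{3\alpha}(1-x^\alpha)\,dx}
=\frac{24\alpha^3}{(5\alpha+1)(6\alpha+1)(7\alpha+1)} .
$$
By Theorems 2.1 and 3.1, it follows that $\rho_L/\rho-1\asymp m^{-1/(2\alpha+1)}$.

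If the weights are allowed to change along the sequence, the ratio of the risks need not tend to 1. The final result says exactly when it does.

**Theorem 3.4.** *Let $\sigma_*=\max_ic_i(1-c_i)$. Along any sequence of ellipsoids (2.1), with $n$, $a$ and $m$ varying arbitrarily,*
$$
\frac{\rho_L}\rho\to1\qquad\text{if and only if}\qquad\frac{\sigma_*}{1+\rho_L}\to0 .
$$

*Proof.* For sufficiency, we supplement Theorem 2.1 with a bound from the hardest rectangle $\prod_i[0,t_i]\subset\mathcal T$, as in [5, 9]. Give the $\tau_i$ independent priors. If $t_i\le1$, put $\tau_i=t_i$. If $t_i>1$, give $\tau_i$ the density $3(t_i-x)^2/t_i^3$ on $[0,t_i]$. Let $\delta$ be a bounded estimator satisfying (2.3).

When $t_i\le1$, the event $X_i=0$ alone contributes $t_ie^{-t_i}$ to the $i$th component of the risk.

When $t_i>1$, let $B$ be the bias of $\delta_i$, which vanishes at $\tau_i=0$. The information inequality bounds the $i$th component below by $1+2D_iB+B^2/\tau_i$. Integration by parts gives $E[D_iB]=E[2B/(t_i-\tau_i)]$ under the prior. Completing the square, we see that the Bayes risk of this component is at least
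$$
1-4E\frac{\tau_i}{(t_i-\tau_i)^2}=1-\frac6{t_i}.
$$

Since $\sigma_i=t_i/(1+t_i)^2$, we have $t_i\le4\sigma_*$ in the first case and $1/t_i\le4\sigma_*$ in the second. If $24\sigma_*\le1$, each component therefore has Bayes risk at least $(1-24\sigma_*)c_i$. Thus $1-\rho/\rho_L\le24\sigma_*$, an inequality that is trivial if $24\sigma_*>1$. Theorem 2.1 also gives $1-\rho/\rho_L\le\min\{1,1/\rho_L\}$. Multiplying the two bounds yields
$$
\Big(1-\frac\rho{\rho_L}\Big)^2\le\frac{48\,\sigma_*}{1+\rho_L},
$$
which proves sufficiency.

For necessity, suppose that $\sigma_i/(1+\rho_L)\ge\epsilon>0$ for some $i$. Then $\rho_L\le1/\epsilon$ and $c_i,w_i\ge\epsilon$. Since $s_1\le\rho_L$, inequality (2.5) gives $\tau_i\le\epsilon^{-3}$ throughout $\mathcal T$.

Inequality (3.2) does not require any condition on $A$. Apply it with $\beta=e_i$ and $\phi=-\theta c_i^{-X_i}/w_i$, where $\theta>0$. The Poisson generating function gives
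$$
E_\tau[\phi H]=\theta c_ie^{\tau_iw_i/c_i}\ge\theta\epsilon,
\qquad
E_\tau[\phi^2J]=\theta^2E_\tau[(X_i+1)c_i^{-2X_i}]\le C\theta^2,
$$
where $C$ depends only on $\epsilon$. With $\theta=\epsilon/C$, we obtain $\rho_L-\rho\ge\epsilon^2/C$, and so $1-\rho/\rho_L\ge\epsilon^3/C$. Hence the ratio cannot tend to 1 if $\sigma_*/(1+\rho_L)\ge\epsilon$ along a subsequence. □

## 4. Conclusion

Under information-normalized loss, the explicit formula (2.6) determines the minimax risk over any ellipsoid (2.1) with an error of less than 1, and this universal constant is optimal. The Poisson analogue of Pinsker's theorem follows without the polydisc transform and without any relation between dimension and radius.

The limit of the gap has been found here for simplices with radius proportional to the dimension. For the weights $a_i=i^\alpha$, we have only placed the gap asymptotically between two positive constants, and its exact limit remains to be determined. It would also be of interest to know whether the gap is less than $k$ on every intersection of $k$ ellipsoids of the form (2.1).

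## References

[1] Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. Preprint, arXiv:2510.22441.

[2] Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

[3] Brown, L. D. and Gajek, L. (1990). Information inequalities for the Bayes risk. *Ann. Statist.* **18** 1578–1594.

[4] Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. *J. Amer. Statist. Assoc.* **70** 698–705.

[5] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[7] Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. In *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22. Univ. California Press, Berkeley.

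[8] Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* **6** 473–484.

[9] Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20** 807–831.

[10] Johnstone, I. M. and MacGibbon, K. B. (1993). Asymptotically minimax estimation of a constrained Poisson vector via polydisc transforms. *Ann. Inst. H. Poincaré Probab. Statist.* **29** 289–319.

[11] Jupp, P. E. (2010). A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.* **101** 1814–1825.

[12] MacGibbon, B. (2010). Minimax estimation over hyperrectangles with implications in the Poisson case. In *Borrowing Strength: Theory Powering Applications – A Festschrift for Lawrence D. Brown*. IMS Collections **6** 32–42.

[13] Pinsker, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.
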